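# Necessary and Sufficient Conditions for Price Systems in Convex Programs with Applications to Stochastic Models of Contracts and Debt

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex programs on $L_\infty$ satisfying Slater's condition, we characterize the constraint systems whose Lagrange multipliers lie in $L_1$. On any open set of right-hand sides satisfying that condition, three properties are equivalent. Every linear $L_1$ objective with finite value has *some* multiplier in $L_1$. Every Mackey upper semicontinuous convex objective with finite value has *all* its multipliers in $L_1$. Every feasible plan is a weak\* limit of plans that leave a fixed margin on small events. When feasible sets are bounded, these properties are also equivalent to a relaxed form of the asymptotic conditions of Dechert (1982), LeVan and Saglam (2004) and Morand and Reffett (2015). This weakens the hypotheses of their theorem and supplies a converse.

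At a given solution, and for objectives that are norm continuous there, we find the weakest constraint qualification excluding purely finitely additive parts, and the best constant bounding them. We apply the results, with arbitrary shocks, to bounded problems with forward-looking constraints and to interior solutions of problems with debt limits.

## 1 Introduction

A Lagrange multiplier serves as a list of prices only if it values a commodity bundle by a sum or an integral. On $L_\infty$, separation theorems give less. They produce a finitely additive measure, part of which may be concentrated on events of vanishing probability or at infinitely distant dates. Conditions that exclude this part have been studied since Bewley (1972) and Prescott and Lucas (1972). This paper determines which conditions are needed in programs of the form
$$\min F(x)\quad\text{subject to}\quad \phi(x)\le b,\quad x\in D\subset L_\infty ,$$
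where $F$, $\phi$ and $D$ are convex and Slater's condition holds.

In $l^\infty$, Dechert (1982) and LeVan and Saglam (2004) obtain summable multipliers when the constraints are Asymptotically Insensitive (AI) and Asymptotically Non-Anticipatory (ANA). These conditions remain the standard tool in dynamic contracting; see Pavoni, Sleet and Messner (2018). Theorem 2 of Morand and Reffett (2015) extends the result to $L_\infty$ and shows that all multipliers are then in $L_1$. All these conditions are sufficient conditions, and they concern one particular perturbation, which replaces a plan by another plan on a small event.

Related work follows other routes. Rockafellar and Wets (1976) study singular multipliers in two-stage stochastic programs. Pennanen and Perkkiö (2022) obtain dual solutions in multistage programs under a recourse condition. Hantoute, Kruger and López (2025) secure strong duality for countably many constraints by adding a multiplier on their upper limit. Fang, Li and Ng (2009) characterize strong duality with finitely supported multipliers through epigraphs of conjugates. To our knowledge, no converse to the theorems based on AI and ANA has been given.

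Section 2 proves such a converse. Its simplest form, Corollary 1, assumes that $D$ is bounded. It says that $L_1$ multipliers exist for all linear $L_1$ objectives and all $b$ satisfying Slater's condition if and only if the following holds. For any plans $x$ and $y$ and any sufficiently small event $A$, some plan close to $x$ in mean satisfies the constraints almost as well as $y$ on $A$, and almost as well as the worse of $x$ and $y$ elsewhere. Theorem 2 treats arbitrary convex domains and arbitrary open sets of such right-hand sides. Theorem 3 gives the exact condition at one solution and a sharp quantitative bound.

The sufficiency arguments refine those of the papers on AI and ANA. Necessity rests on the inequality of Simons (1972). The underlying idea, that dual attainment in $L_1$ forces continuity along monotone sequences, comes from the theory of risk measures; see Jouini, Schachermayer and Touzi (2006), Delbaen (2009) and Owari (2013). We use a local form of it for the value function. Slater's condition is assumed throughout, and we do not characterize the existence of an $L_1$ multiplier for a single objective at a single right-hand side.

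Section 3 shows that AI is necessary for matrix constraints on the unit ball of $l^\infty$, when all such objectives and right-hand sides are admitted, and that neither AI nor ANA is necessary in general. Section 4 contains the applications. Section 5 states the standard results used in the proofs.

## 2 Convex Stochastic Programs

Let $(S,\mathcal F,P)$ and $(I,\mathcal I,\mu)$ be probability spaces, with or without atoms. Plans belong to $X=L_\infty(P)$ and constraint values to $Y=L_\infty(\mu)$. This includes $l^\infty$ and, by taking disjoint copies of a space, vector-valued functions. Inequalities hold almost everywhere.

Fix a nonempty convex set $D\subset X$ and a convex map $\phi:D\to Y$. No continuity or closedness is imposed on them. For a convex $F:D\to\mathbb R$ and $b\in Y$, *program $(F,b)$* is
$$v(b)=\inf\{F(x):x\in\Gamma(b)\},\qquad \Gamma(b)=\{x\in D:\phi(x)\le b\}.$$
In Morand and Reffett (2015), $I=S$, $b=0$, and $D$ is the intersection of the effective domains of $F$ and $\phi$.

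**Condition 1 (Slater).** There are $x'\in D$ and $\varepsilon>0$ with $\phi(x')\le b-\varepsilon$.

The set $B_0$ of all $b$ satisfying Condition 1 is convex and norm open.

### 2.1 Existence of a Lagrange multiplier

Suppose $v(b)$ is finite. A *valuation* of program $(F,b)$ is a positive $\Lambda\in Y'$ such that
$$F(x)+\langle\Lambda,\phi(x)-b\rangle\ge v(b)\qquad\text{for all }x\in D. \tag{1}$$
A *price system* is a valuation in $L_1(\mu)$. If $x^*$ solves the program, (1) gives $\langle\Lambda,\phi(x^*)-b\rangle=0$, so this is the usual definition. For any positive $\Lambda$, the infimum of the left side of (1) is at most $v(b)$; we call this weak duality. We write $\Lambda(A)=\langle\Lambda,\chi_A\rangle$.

The following result is classical.

**Theorem 1.** *If $v$ is finite at one point of $B_0$, it is finite on $B_0$. For each $b\in B_0$ the valuations then form a nonempty weak\* compact set $M(b)$, and*
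$$\max_{\Lambda\in M(b)}\langle\Lambda,u\rangle=\inf_{t>0}\frac{v(b-tu)-v(b)}{t}\qquad\text{for all }u\in Y. \tag{2}$$

*Proof.* The function $v$ is convex and nonincreasing. It is bounded above by $F(x')$ on the ball of radius $\varepsilon$ around $b$. Inequality (1) with $\Lambda\ge0$ is equivalent to $-\Lambda\in\partial v(b)$: in one direction take the infimum over $x\in\Gamma(c)$ for each $c$, and in the other use $F(x)\ge v(\phi(x))$ and the monotonicity of $v$. The conclusions follow from Section 5.1. $\square$

### 2.2 Existence of a price system

A *vanishing sequence* $\mathbf A=\{A_n\}$ is a decreasing sequence in $\mathcal I$ with $\mu(A_n)\to0$. Each valuation decomposes as $\Lambda=\Lambda_c+\Lambda_p$, where $\Lambda_c\in L_1$ and $\Lambda_p$ is carried by a vanishing sequence (Section 5.3).

For comparison, here is the hypothesis of Morand and Reffett (2015), in which $I=S$.

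**Assumption 1.** For all $x,y\in D$ and every vanishing sequence, the plans $x^n=\chi_{A_n}y+(1-\chi_{A_n})x$ satisfy:

1. $x^n\in D$ for large $n$;
2. $F(x^n)\to F(x)$;
3. $\phi(x^n)\to\phi(x)$ almost everywhere (ANA);
4. $\phi(x^n)$ is eventually bounded in $Y$;
5. for each large $n$, $\|\chi_{A_m}(\phi(x^n)-\phi(y))\|_\infty\to0$ as $m\to\infty$ (AI).

The next assumption lets the plans $x^n$ be chosen freely and keeps only one-sided estimates.

**Assumption 2 (at $b$).** There is $r>0$ such that, for every $x\in\Gamma(b)$ and every vanishing sequence, some sequence $x^n\in D$ satisfies:

- (i) $x^n$ is bounded in $X$ and converges to $x$ in measure;
- (ii) $(\phi(x^n)-b)^+$ is bounded in $Y$ and converges to $0$ in measure;
- (iii) for each $n$ there is $m$ such that $\phi(x^n)\le b-r$ on $A_m$.

On unbounded domains, sequences must be replaced by closures.

**Condition 2 (at $b$).** There is $r>0$ such that, for every vanishing sequence, $\bigcup_n\Gamma(b-r\chi_{A_n})$ is weak\* dense in $\Gamma(b)$.

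#### 2.2.1 Main existence result

We write $[a,b]=\{c\in Y:a\le c\le b\}$.

**Theorem 2.** *Let $B$ be a norm open subset of $B_0$. The following are equivalent.*

- *(a) For every $b\in B$ and $f\in L_1(P)$, program $(f,b)$ has a price system whenever its value is finite.*
- *(b) For every $b\in B$ and every convex $F$ that is Mackey upper semicontinuous on $D$, the valuations of program $(F,b)$ form a nonempty weakly compact subset of $L_1(\mu)$ whenever its value is finite.*
- *(c) Condition 2 holds at every $b\in B$.*

*They are implied by (d), and they imply (e):*

- *(d) Assumption 2 holds at every $b\in B$.*
- *(e) If $u\ge0$, $[b-u,b]\subset B$, $x\in\Gamma(b)$ and $\eta>0$, there is $\delta>0$ such that every $A$ with $\mu(A)<\delta$ admits a plan $z\in\Gamma(b-u\chi_A)$ with $\|z-x\|_1<\eta$.*

*If $\Gamma(b)$ is norm bounded for every $b\in B$, all five statements are equivalent.*

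The proof uses two lemmas. The first is the argument of Dechert, LeVan–Saglam and Morand–Reffett, adapted to Assumption 2.

**Lemma 1.** *Let $\Lambda$ be a valuation of program $(F,b)$, and let $\mathbf A$ carry $\Lambda_p$. If $x^n\in D$ satisfies (ii) and (iii) of Assumption 2, then*
$$r\|\Lambda_p\|\le\liminf_n F(x^n)-v(b).$$

*Proof.* By (iii), $\langle\Lambda_p,\phi(x^n)-b\rangle\le-r\|\Lambda_p\|$. Hence (1) gives
$$v(b)\le F(x^n)+\langle\Lambda_c,(\phi(x^n)-b)^+\rangle-r\|\Lambda_p\|.$$
The middle term tends to zero by (ii) and dominated convergence. $\square$

The second lemma is the local form of the attainment theorem mentioned in the introduction.

**Lemma 2.** *Let $u\ge0$ and $b-u\in B_0$. Suppose that program $(F,c)$ has a finite value and a price system for every $c\in[b-u,b]$. Then $v(b-u\chi_{A_n})\to v(b)$ for every vanishing sequence.*

*Proof.* Let $E$ be the set of all price systems of these programs. For $\lambda\in E$ put
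$$d(\lambda)=\inf_{x\in D}\{F(x)+\langle\lambda,\phi(x)-b\rangle\}.$$
By weak duality,
$$d(\lambda)+\langle\lambda,w\rangle\le v(b-w)\qquad\text{for }0\le w\le u, \tag{3}$$
with equality when $\lambda$ is a price system of program $(F,b-w)$.

Choose $x'$ and $\varepsilon$ with $\phi(x')\le b-u-\varepsilon$. If $\lambda$ is a price system of program $(F,b-w)$, then
$$v(b)\le v(b-w)\le F(x')-\varepsilon\|\lambda\|_1 .$$
So $E$ is bounded. Equality in (3) also gives $v(b)-\|u\|_\infty\|\lambda\|_1\le d(\lambda)\le v(b)$. The functions
$$g_n(\lambda)=d(\lambda)+\langle\lambda,u\chi_{A_n}\rangle$$
are therefore uniformly bounded on $E$.

Let $a_n\ge0$ sum to one, and put $w=u\sum_na_n\chi_{A_n}$. Then $\sum_na_ng_n$ is the left side of (3), so it attains its supremum on $E$, which equals $v(b-w)$. Since each $\lambda$ is integrable, $g_n(\lambda)\to d(\lambda)\le v(b)$. By Simons' inequality (Section 5.4), for each $\eta>0$ there is such a $w$, with $a_n=0$ for all $n$ beyond some $N$, satisfying $v(b-w)\le v(b)+\eta$.

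For $n\ge N$ we have $w\ge u\chi_{A_n}$, and hence
$$v(b)\le v(b-u\chi_{A_n})\le v(b-w)\le v(b)+\eta.\qquad\square$$

*Proof of Theorem 2.* By Theorem 1, proving (b) only requires showing that $\Lambda_p=0$ for each valuation. Indeed, the weak\* topology of $Y'$ restricts to the weak topology of $L_1$.

(b) $\Rightarrow$ (a). Elements of $L_1(P)$ are Mackey continuous.

(a) $\Rightarrow$ (c). We prove a stronger statement:

$(*)$ If $u\ge0$, $[b-u,b]\subset B$ and $\mathbf A$ is vanishing, then $Z=\bigcup_n\Gamma(b-u\chi_{A_n})$ is weak\* dense in $\Gamma(b)$.

The set $Z$ is an increasing union of convex sets, and it contains the nonempty set $\Gamma(b-u)$. Suppose $x\in\Gamma(b)$ is not in its weak\* closure. Then some $f\in L_1(P)$ satisfies $\langle f,x\rangle<\inf_Z f$.

Let $v$ be the value function for $f$. It is finite at $b-u$, because $\Gamma(b-u)\subset Z$, and hence finite on $B_0$. By (a), Lemma 2 applies and gives
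$$\inf_Zf=\lim_nv(b-u\chi_{A_n})=v(b)\le\langle f,x\rangle,$$
a contradiction. This proves $(*)$. As $B$ is open, a small positive constant $u=r$ yields Condition 2.

(c) $\Rightarrow$ (b). Let $\Lambda$ be a valuation and let $\mathbf A$ carry $\Lambda_p$. Take $x\in\Gamma(b)$ and $\eta>0$. The union in Condition 2 is convex, so $x$ lies in its Mackey closure. By upper semicontinuity there are $n$ and $z\in\Gamma(b-r\chi_{A_n})$ with $F(z)<F(x)+\eta$. Inequality (1) at $z$ gives
$$r\|\Lambda_p\|\le r\Lambda(A_n)\le F(x)+\eta-v(b).$$
Taking the infimum over $x$ and $\eta$ shows that $\Lambda_p=0$.

(d) $\Rightarrow$ (b). For $x\in\Gamma(b)$, the sequence in Assumption 2 Mackey converges to $x$ (Section 5.2). Lemma 1 gives $r\|\Lambda_p\|\le F(x)-v(b)$. Take the infimum over $x$.

(a) $\Rightarrow$ (e). Suppose (e) fails for some $u,b,x,\eta$. Then there are sets $E_k$ with $\mu(E_k)<2^{-k}$ for which no suitable $z$ exists. Put $A_n=\bigcup_{k\ge n}E_k$. By $(*)$ and Section 5.2, $x$ lies in the $L_1$ norm closure of $Z$. So some $z\in\Gamma(b-u\chi_{A_n})$ satisfies $\|z-x\|_1<\eta$. This $z$ is suitable for $E_n\subset A_n$, a contradiction.

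(e) $\Rightarrow$ (d) when feasible sets are bounded. Choose $r>0$ with $[b-r,b]\subset B$. For each $n$, (e) provides $m$ and $x^n\in\Gamma(b-r\chi_{A_m})$ with $\|x^n-x\|_1<1/n$. These plans lie in the bounded set $\Gamma(b)$, so they satisfy (i)–(iii). $\square$

**Remark.** The proofs of (c) $\Rightarrow$ (b) and (d) $\Rightarrow$ (b) work at each $b\in B_0$ separately. If the sets $\Gamma(b)$ are weak\* compact, all the programs in (a) have solutions, so (a) concerns ordinary multipliers.

**Remark.** Under Condition 1, parts 1 and 3–5 of Assumption 1 imply Assumption 2: take $y=x'$ and $r=\varepsilon/2$. If $x$ is a solution and part 2 also holds, Lemma 1 gives $\Lambda_p=0$. This recovers Theorem 2 of Morand and Reffett (2015), with their exact hypothesis on the objective.

When all of $B_0$ is admitted, the criterion no longer mentions $b$.

**Corollary 1.** *Let $D$ be norm bounded. Statements (a)–(e) hold with $B=B_0$ if and only if, for all $x,y\in D$ and $\eta>0$, there is $\delta>0$ such that every $A$ with $\mu(A)<\delta$ admits a plan $z\in D$ with*
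$$\|z-x\|_1<\eta,\qquad \phi(z)\le\phi(y)+\eta\ \text{ on }A,\qquad \phi(z)\le\max\{\phi(x),\phi(y)\}+\eta\ \text{ on }I. \tag{4}$$

*Proof.* Put $c=\max\{\phi(x),\phi(y)\}$, $b=c+\eta$ and $u=c-\phi(y)$. Then $b-u=\phi(y)+\eta$, so $[b-u,b]\subset B_0$, and (e) gives (4).

Conversely, let $b\in B_0$ and $x\in\Gamma(b)$. Apply (4) with $y=x'$, $\eta=\varepsilon/(2n)$ and $A=A_m$ for a large $m$. The resulting plans satisfy Assumption 2 with $r=\varepsilon/2$. $\square$

### 2.3 Price systems at a given solution

Now fix $b\in B_0$ and $x^*\in\Gamma(b)$. For a vanishing sequence $\mathbf A$, consider the directions that create slack at unit rate on one of its sets:
$$H_{\mathbf A}=\{h\in X:\ x^*+th\in\Gamma(b-t\chi_{A_n})\text{ for some }t>0\text{ and some }n\}.$$
By convexity, the inclusion persists when $t$ decreases or $n$ increases. So $H_{\mathbf A}$ is convex, and it contains $(x'-x^*)/\varepsilon$.

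**Condition 3 (at $x^*$).** For every vanishing sequence, $0$ lies in the weak\* closure of $H_{\mathbf A}$.

With $\inf\emptyset=+\infty$, define
$$\kappa=\sup_{\mathbf A}\ \inf\Big\{\sup_k\|h_k\|_\infty:\ h_k\in H_{\mathbf A},\ \|h_k\|_1\to0\Big\}.$$

Call a convex $F:X\to\mathbb R\cup\{+\infty\}$ *admissible* if it is finite on $D$, it is norm continuous at $x^*$, and $x^*$ solves program $(F,b)$. For such $F$ put
$$\omega(F)=\sup\{\|\xi_p\|:\xi\in\partial F(x^*)\}.$$
Then $\omega(F)=0$ is Dechert's hypothesis $\partial F(x^*)\subset L_1$. Positive values arise, for example, from the wary preferences of Araujo, Novinski and Páscoa (2011).

**Theorem 3.** *Let $b\in B_0$ and $x^*\in\Gamma(b)$.*

- *(i) If Condition 3 holds, all valuations of all admissible $F$ with $\omega(F)=0$ are price systems. If it fails, some admissible $f\in L_1(P)$ has a valuation that is not a price system.*
- *(ii) If $\kappa<\infty$, every valuation of every admissible $F$ satisfies*
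$$\|\Lambda_p\|\le\kappa\,\omega(F).$$
*Whether or not $\kappa$ is finite, for each $0\le c<\kappa$ some admissible linear objective has a valuation with $\|\Lambda_p\|>c\,\omega(F)$.*

*Proof. Step 1: upper bounds.* Let $\Lambda$ be a valuation of an admissible $F$, and let $\mathbf A$ carry $\Lambda_p$. The plan $x^*$ minimizes $F+\langle\Lambda,\phi-b\rangle$ on $D$. By the sum rule, some $\xi\in\partial F(x^*)$ satisfies
$$\langle\xi,x-x^*\rangle+\langle\Lambda,\phi(x)-b\rangle\ge0\qquad\text{for all }x\in D.$$
Taking $x=x^*+th$ gives $\langle\xi,h\rangle\ge\|\Lambda_p\|$ for all $h\in H_{\mathbf A}$.

If $\xi\in L_1$, Condition 3 therefore forces $\Lambda_p=0$. In general, if $h_k\in H_{\mathbf A}$ is bounded and $\|h_k\|_1\to0$, then $\langle\xi_c,h_k\rangle\to0$. Hence $\|\Lambda_p\|\le\|\xi_p\|\sup_k\|h_k\|_\infty$, which gives the bound in (ii).

*Step 2: if $\xi\in X'$ and $\xi\ge1$ on $H_{\mathbf A}$, then $\xi$ is admissible and has a valuation with $\|\Lambda_p\|\ge1$.* Let $h\in H_{\mathbf A}$, with corresponding $t$ and $n$. Let $x\in\Gamma(b)$ and $s\ge0$. The convex combination
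$$\frac{(x^*+th)+st\,x}{1+st}=x^*+\frac{t}{1+st}\big(h+s(x-x^*)\big)$$
shows that $h+s(x-x^*)\in H_{\mathbf A}$. Letting $s\to\infty$ gives $\langle\xi,x-x^*\rangle\ge0$, so $\xi$ is admissible.

Since $\xi\ge1$ on $H_{\mathbf A}$, its value function satisfies $v(b-t\chi_{A_n})\ge v(b)+t$ for all $t>0$ and all $n$. By (2), the sets $\{\Lambda\in M(b):\Lambda(A_n)\ge1\}$ are nonempty. They are weak\* compact and decreasing, so they have a common element $\Lambda$. As $\Lambda_c(A_n)\to0$, it satisfies $\|\Lambda_p\|\ge1$.

*Step 3: sharpness.* If Condition 3 fails for $\mathbf A$, weak\* separation gives $f\in L_1(P)$ with $f\ge1$ on $H_{\mathbf A}$. Step 2 then completes (i).

Let $0\le c<\rho<\kappa$. For some $\mathbf A$ and $\eta>0$, the set $H_{\mathbf A}$ does not meet the norm open convex set
$$U=\{h:\|h\|_\infty<\rho,\ \|h\|_1<\eta\}.$$
Hence some $\xi\in X'$ satisfies $\xi\le1$ on $U$ and $\xi\ge1$ on $H_{\mathbf A}$.

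Let $\{C_k\}$ be a vanishing sequence in $S$ carrying $\xi_p$. If $\|h\|_\infty<\rho$, then $h\chi_{C_k}\in U$ for large $k$, and $\langle\xi,h\chi_{C_k}\rangle\to\langle\xi_p,h\rangle$. So $\rho\|\xi_p\|\le1$. Step 2 gives a valuation with $\|\Lambda_p\|\ge1>c\|\xi_p\|$. $\square$

At regular interior points, Condition 3 is also necessary for mere existence.

**Corollary 2.** *Suppose in addition that $x^*$ is norm interior to $D$, that $\phi$ is norm continuous at $x^*$, and that $\partial\langle\lambda,\phi\rangle(x^*)\subset L_1(P)$ for every $\lambda\in L_1^+(\mu)$. Then Condition 3 holds if and only if program $(f,b')$ has a price system whenever $f\in L_1(P)$, $b'\ge b$ and $x^*$ solves it. If Condition 3 fails, a counterexample exists with $b'$ arbitrarily close to $b$.*

*Proof.* Raising $b$ enlarges $H_{\mathbf A}$, so sufficiency follows from Theorems 1 and 3.

If Condition 3 fails, take $f$ and $\Lambda$ from Theorem 3(i). The sum rule gives
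$$-f\in\partial\langle\Lambda_c,\phi\rangle(x^*)+\partial\langle\Lambda_p,\phi\rangle(x^*).$$
So the second subdifferential contains some $g\in L_1(P)$. Since $\langle\Lambda_p,\phi(x^*)-b\rangle=0$,
$$\langle g,x-x^*\rangle\le\langle\Lambda_p,\phi(x)-b\rangle\qquad\text{for all }x\in D. \tag{5}$$
Taking $x=x'$ shows that $g\ne0$.

Let $\mathbf A$ carry $\Lambda_p$. For $\eta>0$ put $b'=b+\eta\sum_{n\ge1}2^{-n}\chi_{I\setminus A_n}$. Then $\langle\Lambda_p,b'-b\rangle=0$, so by (5) the plan $x^*$ solves program $(-g,b')$.

Since $\phi(x^*)<b'$ almost everywhere, a price system for this program would be zero. Then the interior point $x^*$ would minimize $-g$ on $D$, which is impossible. $\square$

## 3 Special Cases and Examples

### 3.1 Linear constraints on the unit ball

**Proposition 1.** *Let $D$ be the closed unit ball of $X$, and let $\phi=K$ be linear and weak\* continuous. Statements (a)–(e) hold on $B_0$ if and only if the adjoint $K^*$ maps positive purely finitely additive measures to purely finitely additive measures. For a matrix acting on $l^\infty$, this means that each column tends to zero, which is Dechert's AI.*

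*Proof.* Assume (a)–(e). Let $\Lambda\ge0$ have norm one and be carried by $\mathbf A$. Decompose $K^*\Lambda=g+\xi$, with $g\in L_1$ and $\xi$ purely finitely additive. Given $\eta>0$, choose $y\in D$ with
$$\langle\Lambda,Ky\rangle\le-\|g\|-\|\xi\|+\eta.$$
Corollary 1 with $x=0$ gives $z_k\in D$ such that $\|z_k\|_1\to0$ and $Kz_k\le Ky+\eta$ on some $A_m$. Therefore
$$\langle g,z_k\rangle-\|\xi\|\le\langle\Lambda,Kz_k\rangle\le-\|g\|-\|\xi\|+2\eta.$$
In the limit $\|g\|\le2\eta$. Since $\eta$ is arbitrary, $g=0$.

Conversely, let $\Lambda$ be a valuation of program $(f,b)$, with $f\in L_1$ and $b\in B_0$. Then $f+K^*\Lambda_c\in L_1$, while $K^*\Lambda_p$ is purely finitely additive. Minimizing (1) over the ball gives
$$v(b)\le\big[-\|f+K^*\Lambda_c\|-\langle\Lambda_c,b\rangle\big]+\big[-\|K^*\Lambda_p\|-\langle\Lambda_p,b\rangle\big].$$
The first bracket is at most $v(b)$ by weak duality. The second is at most $\langle\Lambda_p,Kx'-b\rangle\le-\varepsilon\|\Lambda_p\|$. Hence $\Lambda_p=0$, which proves (a).

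In $l^\infty$, $K^*\Lambda$ is purely finitely additive exactly when $\langle\Lambda,Ke_s\rangle=0$ for every coordinate vector $e_s$. This holds for all positive purely finitely additive $\Lambda$ exactly when every column $Ke_s$ tends to zero. For a matrix, AI says that $(Kh)_t\to0$ for all finitely supported $h$, which is the same condition. $\square$

### 3.2 Sensitive and anticipatory constraints

In general, neither asymptotic condition is necessary.

**Example 1.** Let $D=l^\infty$, $\phi_0(x)=x_0$ and $\phi_t(x)=x_0+ax_t$ for $t\ge1$, where $a>0$. AI fails because $x_0$ affects every constraint. Yet the plans $x^n=x-\chi_{A_n}/a$, for large $n$, satisfy Assumption 2 at every $b$ with $r=1$.

At $b=0$ and $x^*=0$ we have $\kappa=1/a$. The directions $-\chi_{A_n}/a$ give the upper bound. For the lower bound take $A_n=\{t\ge n\}$: every $h\in H_{\mathbf A}$ satisfies $h_0+ah_t\le-1$ for large $t$, and $h_0\to0$ as $\|h\|_1\to0$.

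**Example 2.** Let $D$ be the unit ball of $l^\infty$. Let $\phi_t(x)=x_t$ for $t\ge1$, and let $\phi_0(x)=-\liminf_tx_t$, which imposes a long-run floor. ANA fails for $\phi_0$. Nevertheless, following $x$ up to a late date and $y$ thereafter gives a plan satisfying (4).

The maximum in (4) cannot be replaced by $\phi(x)$. For $x=0$ and $y=-1$, any $z$ with $z_t\le-1+\eta$ at all late dates has $\phi_0(z)\ge1-\eta$.

### 3.3 Unbounded feasible sets

Without boundedness, (e) is not sufficient and (d) is not necessary in Theorem 2. In both examples $D=X$ and $B=B_0=Y$.

**Example 3.** Give $s\in\mathbb N$ the mass $2^{-s-1}$, and let $\phi_t(x)=\sum_s(3/4)^sx_s$ for every $t$. Lowering $x_s$ by $(4/3)^s\|u\|_\infty$ lowers all constraints by $\|u\|_\infty$. The $L_1$ norm of this change tends to zero as $s\to\infty$, so (e) holds.

For $b_t=1/(t+1)$ and the objective $-\phi_0$, the plan $0$ is optimal and no constraint binds. A price system would have to be zero, which violates (1). So (a) fails.

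**Example 4.** Take variables $x_k$ and $x_{kj}$ for $k,j\ge1$, and constraints $(Kx)_{kj}=x_k+x_{kj}/k$. A valuation for $f\in l^1$ satisfies $K^*\Lambda=-f$, so $0\le K^*\Lambda_p\le-f$. Testing on the variables $x_{kj}$ shows that $\Lambda_p$ is countably additive, and hence zero, on each row $k$. Testing on the variables $x_k$ with $k\ge n$ then gives $\|\Lambda_p\|\le\sum_{k\ge n}|f_k|\to0$. So (a) holds.

Now let $b=0$ and $x=0$, and let the $A_n$ be cofinite. If $\|x^n\|_\infty\le C$ and (iii) holds, then $x^n_k\le-r+C/k$ for all $k$ and $n$. This contradicts (i), so (d) fails.

Example 4 reflects the classical gap between weak\* closures and sequential closures; see Ostrovskii (2021). The implication $K^*\Lambda\in L_1\Rightarrow\Lambda\in L_1$ verified in it is a one-sided form of the Tauberian property of Kalton and Wilansky (1976).

## 4 Applications and Extensions

Let $(\Omega,\mathcal G,Q)$ be a probability space with an arbitrary filtration $\{\mathcal G_t\}_{t\ge0}$. Bounded adapted processes form an $L_\infty$ space on $\Omega\times\mathbb N$. A measurable set has sections $A^t\in\mathcal G_t$ and measure $\sum_t2^{-t-1}Q(A^t)$.

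### 4.1 Forward-looking constraints

Let $D$ consist of the adapted processes with values in a compact convex set $C\subset\mathbb R^d$. Consider constraints of the type found in Marcet and Marimon (2019):
$$\phi^i_t(x)=\mathbb E\Big[\sum_{j\ge0}\beta_i^{\,j}\,q^i_{t+j}(x_{t+j})\,\Big|\,\mathcal G_t\Big],\qquad i=1,\dots,k.$$
Here $0\le\beta_i<1$, and $\beta_i=0$ gives a static constraint. Each $q^i_t$ is jointly measurable with respect to $\mathcal G_t$ and the Borel sets of $C$, is convex on $C$, and satisfies $|q_t^i|\le R$.

**Proposition 2.** *Statements (a)–(e) of Theorem 2 hold on $B_0$. In particular, under Slater's condition every valuation of a Mackey upper semicontinuous convex objective with finite value is a price system.*

*Proof.* Let $x\in\Gamma(b)$, and let $\mathbf A$ be vanishing, with sections $A_n^{t,i}$. Put
$$G_n^t=\bigcup_{s\le t}\bigcup_iA_n^{s,i}\in\mathcal G_t.$$
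These events increase with $t$, and $Q(G_n^t)\to0$ for each $t$. Let $x^n_t=x'_t$ on $G_n^t$ and $x_t^n=x_t$ elsewhere. Part (i) of Assumption 2 follows.

On $G^t_n$, the plan $x^n$ agrees with $x'$ at all dates from $t$ on. So $\phi^i_t(x^n)=\phi^i_t(x')$ there, which gives (iii) with $r=\varepsilon$. Finally, the $\phi(x^n)$ are uniformly bounded and
$$\mathbb E|\phi^i_t(x^n)-\phi^i_t(x)|\le2R\sum_j\beta_i^{\,j}Q(G_n^{t+j})\to0,$$
which gives (ii). Thus (d) holds, and $D$ is bounded. $\square$

The freedom to choose $x^n$ matters here. With a continuum of shocks, a small event may lie within one date. The plans of Assumption 1 then leave all later decisions unchanged, although the constraint on that event depends on them.

### 4.2 Debt limits

Let $x_t$ be net borrowing and let $0<\beta<1$. The present value of accumulated debt is subject to a limit:
$$(Kx)_t=\sum_{s\le t}\beta^sx_s\le b_t.$$
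AI fails, since $x_0$ enters every constraint with coefficient one.

Let $x^*$ be feasible and norm interior to $D$, and denote its slack by $\sigma=b-Kx^*$. Lowering $x_0^*$ slightly gives Condition 1. The operator $K$ is weak\* continuous, so Corollary 2 applies. It remains to evaluate Condition 3.

**Theorem 4.** *Condition 3 fails at $x^*$ if and only if there are events $V_t\in\mathcal G_t$, with $Q(V_0)>0$, such that almost surely on $V_t$,*
$$Q(V_{t+1}\mid\mathcal G_t)>0\quad\text{and}\quad Q\Big(\inf_{s\ge t}\sigma_s<\eta\ \Big|\ \mathcal G_t\Big)>0\ \text{ for every }\eta>0. \tag{6}$$

*Proof. Step 1: necessity of (6).* Suppose Condition 3 fails. By Theorem 3, some admissible $f\in L_1$ has a valuation with $\Lambda_p\ne0$. Interiority gives $K^*\Lambda=-f$, and positivity of $K$ gives $0\le K^*\Lambda_p\le-f$. For $E\in\mathcal G_t$ put
$$m_t(E)=\Lambda_p(E\times\{t,t+1,\dots\})=\beta^{-t}\langle K^*\Lambda_p,\chi_{E\times\{t\}}\rangle .$$
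Then $m_t$ is countably additive and has a density $Z_t$ with respect to $Q$ on $\mathcal G_t$.

The restriction of $\Lambda_p$ to date $t$ is dominated by $m_t$, so it is zero. Hence $m_t=m_{t+1}$ on $\mathcal G_t$. Thus $Z$ is a nonnegative martingale with mean $\|\Lambda_p\|>0$. The events $V_t=\{Z_t>0\}$ satisfy $Q(V_0)>0$ and the first inequality in (6).

Fix $\eta>0$, and let $E\in\mathcal G_t$ be the event on which the second conditional probability in (6) is zero. Almost surely on $E$, $\sigma_s\ge\eta$ for all $s\ge t$. Therefore $\eta\,m_t(E)\le\langle\Lambda,\sigma\rangle=0$, and $Z_t=0$ on $E$. This proves the second inequality.

*Step 2: sufficiency of (6).* Define
$$Z_0=\frac{\chi_{V_0}}{Q(V_0)},\qquad Z_{t+1}=\frac{Z_t\,\chi_{V_{t+1}}}{Q(V_{t+1}\mid\mathcal G_t)},$$
with $0/0=0$. This is a nonnegative martingale of mean one, and $Z_t$ vanishes off $V_t$. For $n\ge1$, the variable
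$$N_n=\sum_{s\ge n}2^{-s}Q(\sigma_s<1/n\mid\mathcal G_n)$$
is positive on $V_n$. Define
$$\langle\Lambda^n,y\rangle=\mathbb E\Big[\frac{Z_n}{N_n}\sum_{s\ge n}2^{-s}\chi_{\{\sigma_s<1/n\}}\,y_s\Big].$$
Each $\Lambda^n$ is positive, has norm one, has no mass before date $n$, and satisfies $\langle\Lambda^n,\sigma\rangle\le1/n$.

For $h\in X$ and $s\ge n$ we have $|(Kh)_s-(Kh)_n|\le\beta^n\|h\|_\infty/(1-\beta)$. Since $(Kh)_n$ is $\mathcal G_n$-measurable and $Z$ is a martingale,
$$\langle\Lambda^n,Kh\rangle=\sum_{t\le n}\beta^t\,\mathbb E[Z_th_t]+O(\beta^n).$$

Let $\Lambda$ be a weak\* cluster point of $\{\Lambda^n\}$. It is positive, has norm one and has no mass at any date, so it is purely finitely additive. Moreover $\langle\Lambda,\sigma\rangle=0$, and
$$\langle f,h\rangle:=-\langle\Lambda,Kh\rangle=-\sum_t\beta^t\,\mathbb E[Z_th_t]$$
defines an element $f$ of $L_1$. For every $x$,
$$\langle f,x\rangle+\langle\Lambda,Kx-b\rangle=-\langle\Lambda,b\rangle=\langle f,x^*\rangle.$$
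So $f$ is admissible and $\Lambda$ is one of its valuations. By Theorem 3(i), Condition 3 fails. $\square$

**Remark.** If every $\mathcal G_t$ is finite, König's lemma reduces the criterion to a simple one: Condition 3 holds exactly when the slack is uniformly positive after some date. This parallels the link between bubbles and binding debt constraints in Kocherlakota (1992).

With infinitely many shocks the reduction fails. Let $\tau$ be an unbounded, integer-valued, $\mathcal G_0$-measurable random variable, and let $\sigma_t=\chi_{\{t\ge\tau\}}$. The limit binds with positive probability at every date. Yet no events satisfy (6). Some event $\{\tau=k\}$ would meet $V_0$, and hence every $V_t$, with positive probability, which is impossible for $t\ge k$.

## 5 APPENDIX: Mathematical tools and results

### 5.1 Convex functions

The following facts are in Zălinescu (2002, Chapter 2). Let $g$ be an extended real-valued convex function on a Banach space.

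- If $g$ is finite at an interior point of $\{g<+\infty\}$, it never takes the value $-\infty$.
- If $g$ is finite at $x$ and bounded above near $x$, it is continuous at $x$. The set $\partial g(x)$ is then nonempty and weak\* compact, and
$$\max_{\xi\in\partial g(x)}\langle\xi,h\rangle=\inf_{t>0}\frac{g(x+th)-g(x)}{t}.$$
- If $g$ and $g'$ are proper, convex and finite at $x$, and $g$ is continuous at $x$, then $\partial(g+g')(x)=\partial g(x)+\partial g'(x)$. This is the sum rule.

### 5.2 Essentially bounded functions

The weak\* topology $\sigma(L_\infty,L_1)$ and the Mackey topology $\tau(L_\infty,L_1)$ have the same continuous linear functionals, so they give convex sets the same closure. A norm bounded sequence that converges in measure also Mackey converges, because weakly compact subsets of $L_1$ are uniformly integrable.

A point in the weak\* closure of a convex set lies in its weak closure in $L_1$, since $L_\infty\subset L_1$. By Mazur's theorem it lies in its $L_1$ norm closure.

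### 5.3 Yosida–Hewitt theorems

By Yosida and Hewitt (1952), each $\xi\in L_\infty'$ has a unique decomposition $\xi=\xi_c+\xi_p$, with $\xi_c\in L_1$ and $\xi_p$ purely finitely additive. We have $\|\xi\|=\|\xi_c\|+\|\xi_p\|$, and both parts are positive if $\xi$ is.

A functional $\zeta\in L_\infty'$ is purely finitely additive exactly when some vanishing sequence *carries* it, meaning that $\langle\zeta,y\rangle=\langle\zeta,\chi_{A_n}y\rangle$ for all $y$ and $n$. A positive functional dominated by an element of $L_1$ belongs to $L_1$.

### 5.4 Simons' inequality

**Theorem (Simons (1972)).** *Let $\{g_n\}$ be a uniformly bounded sequence of real functions on a nonempty set $E$. Suppose that $\sum_na_ng_n$ attains its supremum on $E$ whenever $a_n\ge0$ and $\sum_na_n=1$. Then*
$$\inf\Big\{\sup_Eg:\ g\text{ is a finite convex combination of the }g_n\Big\}\le\sup_{e\in E}\ \limsup_ng_n(e).$$
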